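# Identification of Gaussian type fields with scale mixture covariances from one excursion set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a single excursion set of a planar field $F(\mathbf G)$ reveals when the function $F$, the level, the number of components of the Gaussian field $\mathbf G$ and its matrix-valued covariance are all unknown. We assume that the covariance is a scale mixture of isotropic Gaussian kernels vanishing at infinity, as in the Gaussian, Matérn and Cauchy models. After unused components are removed, we prove that the law of the excursion set determines the number of components, and determines the covariance and the set $\{F\ge u\}$ up to a common orthogonal transformation. For i.i.d. components with a positive, isotropic and rapidly decaying covariance, uniqueness holds against i.i.d. components with any continuous stationary covariance. In the scale mixture class, under polynomial bounds on the covariance at zero and at infinity, we obtain strongly consistent estimators from one growing binary image, and a consistent test of whether the image is a Gaussian excursion set. Finally, we show that marginals of a fixed order never suffice for identification.

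**Keywords:** 60G60, 60G15, 62M40, 62G20. Excursion sets, Fields of Gaussian type, Plurigaussian model, Identifiability, Test of Gaussianity

## 1 Introduction

A growing literature infers properties of a random field from the geometry of its excursion sets. Biermé, Di Bernardino, Duval and Estrade [6] use the three Lipschitz-Killing (LK) densities to estimate the spectral moment and the degrees of freedom of chi-square and Student fields, and to test Gaussianity against two parametric families. Other works treat tests based on the Euler characteristic [11], an unknown location and scale [10], deformations [12] and anisotropy [5]. These procedures target particular features of a field whose type is specified in advance.

Behind them lies a more basic question: how much of the model survives thresholding? For a field of Gaussian type $X=F(\mathbf G)$, with $\mathbf G$ taking values in $\mathbb R^k$, the excursion set above $u$ is
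$$E_X(u)=\{x\in\mathbb R^2:\mathbf G(x)\in D\},\qquad D=F^{-1}([u,\infty)).$$
In the setting of [6], the Gaussian kinematic formula [1] shows that the LK densities depend on only three functionals of $D$ and one spectral moment. We show that, for a large class of covariances, the law of $E_X(u)$ determines $k$, the whole covariance function and the whole set $D$, up to the obvious symmetries.

Our main result is Theorem 2.1. It assumes that the covariance is a scale mixture of Gaussian kernels, condition $(\mathcal S)$ below. The set $D$ is an arbitrary Borel set, and the components of $\mathbf G$ may be dependent and have different covariances. Theorem 2.5 concerns i.i.d. components, as in [6]. When the true covariance is positive, isotropic and rapidly decaying, it gives uniqueness with no assumption on the competing covariance beyond continuity and stationarity. Theorem 3.1 gives consistent estimation and testing from a single image, under $(\mathcal S)$ and polynomial bounds on the covariance.

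The same random sets are known in geostatistics as truncated plurigaussian models [2]. Inferring the hidden covariances is a recognized difficulty there, and the semiparametric method of [9] takes $D$ as known. In nonlinear independent component analysis, hidden Gaussian fields are identified when they are observed through an injective map [14]. An indicator function is at the opposite extreme. We know of no earlier identification result in which $k$, $D$ and the covariance are all unknown.

The closest work in method is that of Assaad [3], who proves that a polynomial is determined up to an orthogonal map by its moments at correlated Gaussian vectors; see also [4] for a reconstruction of heat geometry from a scalar process. Like these papers, we use the fact that complete contractions separate orbits of the orthogonal group [18, 19, 20]. Two further obstacles arise here.

First, the correlations cannot be chosen freely: $n$ points in the plane have only $2n-3$ degrees of freedom for their $\binom n2$ distances. We move the points to complex positions, where unwanted correlations can be averaged out. The arrangement in rows and columns along isotropic directions is borrowed from the theory of flexible graphs [13].

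Second, the correlations are unknown, so the Wiener chaoses cannot be told apart in advance. For instance, a component with covariance $r^2$ resembles the second chaos of a component with covariance $r$. We recover the first chaos by differentiating with respect to the distance.

**Outline of the paper.** The rest of this section introduces the models. Section 2 states the identification theorems and reduces the main one to two propositions. Section 3 deals with estimation and testing. Section 4 gives two examples showing the limits of identification, and Section 5 concludes. The technical proofs are in the Appendix.

### 1.1 Models and their moments

We write $\gamma_k$ for the standard Gaussian measure on $\mathbb R^k$. Matrices carry the operator norm, and symmetric matrices are ordered as quadratic forms. We consider the following condition on a $k\times k$ matrix function $K$.

$(\mathcal S)$ There is a measure $N$ on $(0,\infty)$, with values in the symmetric positive semidefinite matrices and total mass $I_k$, such that
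$$K(s)=\int_{(0,\infty)}e^{-vs}\,N(dv),\qquad s\ge0 .$$

For $k=1$, Schoenberg's theorem [17] shows that the functions $K(|x|^2)$ are exactly the continuous isotropic correlations that are valid in every dimension and vanish at infinity. The Gaussian, exponential, Matérn and Cauchy correlations are examples. For $k>1$, the class contains all normalized linear mixtures of independent fields with such correlations.

**Definition 1.1** (Model). *A model is a triple $(k,K,f)$, where $K$ satisfies $(\mathcal S)$ and $f:\mathbb R^k\to[0,1]$ is Borel and not a.e. constant. Let $\mathbf G$ be the centered Gaussian field on $\mathbb R^2$ with $\mathbb E[\mathbf G(x)\mathbf G(y)^\top]=K(|x-y|^2)$. The moments of the model are*
$$m(x_1,\dots,x_n)=\mathbb E\prod_{i=1}^n f(\mathbf G(x_i)),\qquad n\ge1,\quad x_1,\dots,x_n\text{ distinct}.$$

For $f=\mathbf 1_D$, this is the probability that $E_X(u)$ contains $x_1,\dots,x_n$. By the law of a random set we mean the finite-dimensional distributions of its indicator.

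Set $f_\gamma(\xi)=\int f(y+\xi)\,\gamma_k(dy)$. This function extends to an entire function with $|f_\gamma(\zeta)|\le e^{|\zeta|^2/2}$. It determines $f$ a.e., because its derivatives at $0$ are the Hermite coefficients of $f$.

**Definition 1.2** (Reduced and equivalent models). *The function $f$, and the model, are reduced if $\partial_1f_\gamma,\dots,\partial_kf_\gamma$ are linearly independent. Two models $(k,K,f)$ and $(\tilde k,\tilde K,\tilde f)$ are equivalent if $k=\tilde k$ and, for some orthogonal matrix $O$,*
$$\tilde f=f\circ O\ \text{ a.e.},\qquad K=O\tilde KO^\top .$$

Thus $f$ is reduced when it is not invariant under all translations along some line. Projecting $\mathbf G$ onto the orthogonal complement of the invariant directions turns any model into a reduced one with the same moments, which we call its reduction.

Let $B=(B_{ij})_{1\le i<j\le n}$ be a family of symmetric $k\times k$ matrices. Let $\Sigma_B$ be the symmetric block matrix with diagonal blocks $I_k$ and off-diagonal blocks $B_{ij}$. With $p_\Sigma$ the centered Gaussian density of covariance $\Sigma$, put
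$$\Phi_f(B)=\int\prod_{i=1}^nf(y_i)\,p_{\Sigma_B}(y)\,dy .$$
This formula defines a holomorphic function on the set where $\operatorname{Re}\Sigma_B>0$.

The matrix $(e^{-v|x_i-x_j|^2})_{i,j}$ is positive definite for $v>0$ and distinct points. Integrating against $N$ shows that $(\mathbf G(x_i))_i$ is non-degenerate. Hence
$$m(x_1,\dots,x_n)=\Phi_f\big((K(|x_i-x_j|^2))_{i<j}\big),\tag{1}$$
and $m$ is real analytic on the connected set of $n$-tuples of distinct points of $\mathbb R^2$.

Throughout, a tilde marks the objects attached to a second model.

## 2 Identification from one excursion set

### 2.1 Scale mixture covariances

**Theorem 2.1** (Identification). *Let $T\subset\mathbb R^2$ be open and non-empty. Two reduced models in the sense of Definitions 1.1 and 1.2 have the same moments at all tuples of distinct points of $T$ if and only if they are equivalent.*

The proof goes through Gaussian vectors whose correlations are carried by the edges of a graph. These vectors are not samples of $\mathbf G$, and the graphs need not be planar.

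**Definition 2.2** (Sparse graphs). *A graph is sparse if it is obtained from a finite loopless multigraph with degrees in $\{1,2,3\}$ by inserting at least six new vertices on each edge. For a graph $\Gamma$ with edge lengths $\mathbf s=(s_e)$, set $Z_\Gamma(\mathbf s)=\Phi_f(B)$, where $B_{ij}=K(s_e)$ if $e=\{i,j\}$ is an edge and $B_{ij}=0$ otherwise.*

**Proposition 2.3** (Decoupling). *Suppose that two models have the same moments on $\mathbb R^2$. Then, for every sparse graph $\Gamma$,*
$$Z_\Gamma(\mathbf s)=\tilde Z_\Gamma(\mathbf s)\quad\text{as soon as }\min_es_e\text{ is large enough.}\tag{2}$$

**Proposition 2.4** (Rigidity). *Let $f:\mathbb R^k\to[0,1]$ and $\tilde f:\mathbb R^{\tilde k}\to[0,1]$ be reduced. Let $K$ and $\tilde K$ be real analytic, non-increasing functions on a half-line $(s_*,\infty)$, with positive definite values of sizes $k$ and $\tilde k$, tending to $0$ at infinity. If (2) holds for every sparse graph, then $k=\tilde k$ and there is an invertible matrix $M$ such that*
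$$\tilde f_\gamma=f_\gamma\circ M,\qquad K=M\tilde KM^\top\ \text{ on }(s_*,\infty).$$

These propositions are proved in Sections A.1 and A.2.

*Proof of Theorem 2.1.* Equivalent models clearly have the same moments. Conversely, by (1) and analyticity, equality of the moments extends from $T$ to $\mathbb R^2$. Proposition 2.3 gives (2), and $(\mathcal S)$ allows us to apply Proposition 2.4 with $s_*=0$. Letting $s\to0$ gives $MM^\top=I_k$. Since $M$ is orthogonal, $\tilde f_\gamma=(f\circ M)_\gamma$, and so $\tilde f=f\circ M$ a.e. $\square$

### 2.2 Arbitrary competing covariance

In [6], the components of $\mathbf G$ are i.i.d., and the simulations use the covariance $e^{-\kappa^2|x|^2}$. Such a field is identified even among competitors that do not satisfy $(\mathcal S)$.

**Theorem 2.5.** *Let $\mathbf G$ and $\tilde{\mathbf G}$ have respectively $k$ and $\tilde k$ i.i.d. centered stationary Gaussian components on $\mathbb R^2$, with unit variance and continuous covariances $r$ and $\tilde r$. Assume that $r(x)=\rho(|x|)$, where*
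$$\rho>0\quad\text{and}\quad\lim_{t\to\infty}\rho(ct)/\rho(t)=0\ \text{ for all }c>1.\tag{3}$$
*Let $f$ and $\tilde f$ be reduced and $[0,1]$-valued. If $f(\mathbf G)$ and $\tilde f(\tilde{\mathbf G})$ have the same moments on $\mathbb R^2$, then $k=\tilde k$, $r=\tilde r$ and $\tilde f=f\circ O$ a.e. for some orthogonal matrix $O$.*

Condition (3) holds for all Matérn and powered exponential covariances. The proof is given in Section A.3.

### 2.3 Examples and consequences

**Gaussian field.** Under $(\mathcal S)$, a non-trivial set $\{\mathbf G\in D\}$ has the law of an excursion set of a scalar Gaussian field satisfying $(\mathcal S)$ if and only if $D$ is a.e. a half-space. Indeed, by Theorem 2.1 the reduction of $D$ must be a half-line.

**Chi-square and Student fields.** The set $\{|y|^2\ge a\}\subset\mathbb R^k$ is reduced for $a>0$. The set $\{y_0\ge a|y|\}\subset\mathbb R\times\mathbb R^k$ is reduced for $a\ne0$. Under $(\mathcal S)$ or (3), one such excursion set therefore determines the family, the degrees of freedom, the level and the entire covariance. At level $0$ the Student set is a half-space, and the image is exactly Gaussian.

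**Categorical and noisy images.** Theorem 2.1 covers plurigaussian models with any finite number of categories, by coding the categories as distinct values of $f$. It also covers images whose pixels are, given $\mathbf G$, independently black with probability $f(\mathbf G(x))$, since only moments at distinct points are used.

**Corollary 2.6** (Planar sections). *Let $d\ge3$ and realize two models on $\mathbb R^d$, with $f$ and $\tilde f$ indicator functions. If the two random sets have the same law in an open piece of one plane, then they have the same law in $\mathbb R^d$.*

*Proof.* Their reductions are equivalent by Theorem 2.1. $\square$

## 3 Inference and testing from a single image

We observe $Y=\mathbf 1_D(\mathbf G)$ in $T_n=[0,2^n]^2$, where $(k_0,K,\mathbf 1_D)$ is a reduced model. We also assume the following.

$(\mathcal R)$ For some unknown $\delta>0$, we have $\|I-K(s)\|=O(s^\delta)$ as $s\to0$ and $\|K(s)\|=O(s^{-\delta})$ as $s\to\infty$.

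Let $H_0$ be the hypothesis that $k_0=1$ and $D$ is a.e. a half-line. By Section 2.3, it says that the image is a Gaussian excursion set with covariance satisfying $(\mathcal S)$.

**Compact classes.** For $k,j\ge1$, let $\Theta_{k,j}$ be the set of pairs $(K',f)$ in dimension $k$, constant $f$ being allowed, such that $K'$ satisfies $(\mathcal S)$ and
$$\|I-K'(s)\|\le js^{1/j},\qquad\|K'(s)\|\le js^{-1/j},\qquad s>0.\tag{4}$$
Let $\Theta_{0,j}\subset\Theta_{1,j}$ consist of the pairs with $f=\mathbf 1_{[a,\infty)}$ and $a\in[-\infty,\infty]$. We list all these classes by increasing $k+j$. Selecting the first class that fits is a classical device; compare [8].

We use uniform convergence for $K'$ and weak-$*$ convergence in $L^\infty$ for $f$. The bounds (4) make the mixing measures tight on $(0,\infty)$, and pointwise convergence of $K'$ is then uniform by monotonicity. So each class is compact and metrizable. Each moment is continuous on it, because in (1) the densities converge in $L^1$ and the products $\prod_i f(y_i)$ converge weak-$*$.

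**Parameter estimation.** Enumerate the finite subsets $\mathbf x_1,\mathbf x_2,\dots$ of $\mathbb Q^2\cap(0,1)^2$. Write $m_l(\theta)$ for the moment of a pair $\theta$ at $\mathbf x_l$, and put
$$\widehat m_{l,n}=4^{-n}\sum_{t\in\{0,\dots,2^n-1\}^2}\ \prod_{x\in\mathbf x_l}Y(t+x).$$

The correlation between functions of two jointly Gaussian vectors is at most the largest correlation between their linear forms [15]. The covariance matrix of $(\mathbf G(x))_{x\in\mathbf x_l}$ is bounded below on each compact class $\Theta=\Theta_{k,j}$. By (4), two terms of the sum at lag $t$ thus have covariance $O((1+|t|)^{-1/j})$. Hence, whenever the true pair lies in $\Theta$,
$$\operatorname{Var}\widehat m_{l,n}\le C_{l,\Theta}\,2^{-n/j}.\tag{5}$$

Choose integers $L_n\le n$ tending to infinity so slowly that $C_{l,\Theta}\le n$ for $l\le L_n$ and for the first $L_n$ classes. This choice does not depend on the true model. Define
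$$d_n(\theta)=\max_{l\le L_n}|\widehat m_{l,n}-m_l(\theta)|.$$
Select the first class on which $\min d_n\le1/n$, or the first class of the list if there is none. Let $(\widehat K_n,\widehat f_n)$ minimize $d_n$ on the selected class, and let $\widehat k_n$ be its dimension. Only finitely many pixels are used, so these choices are measurable.

**A test.** Set $\phi_n=0$ if the selected class is one of the $\Theta_{0,j}$, and $\phi_n=1$ otherwise.

**Theorem 3.1** (Consistency). *Assume $(\mathcal S)$ and $(\mathcal R)$. Almost surely, the following hold.*

*(i) For all large $n$, $\widehat k_n=k_0$.*

*(ii) There are orthogonal matrices $O_n$ such that*
$$\sup_{s\ge0}\|O_n^\top\widehat K_n(s)O_n-K(s)\|+\int|\widehat f_n\circ O_n-\mathbf 1_D|\,d\gamma_{k_0}\longrightarrow0 .$$

*(iii) For all large $n$, $\phi_n=0$ if $H_0$ holds and $\phi_n=1$ otherwise.*

*Proof.* By $(\mathcal R)$, the true pair $\theta_0$ belongs to some $\Theta_{k_0,j}$. By (5) and Chebyshev's inequality, $\mathbb P(d_n(\theta_0)>1/n)\le n^42^{-n/j}$ for large $n$. So almost surely $d_n(\theta_0)\le1/n$ eventually.

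Call $\theta$ exact if $m_l(\theta)=m_l(\theta_0)$ for all $l$, and let $\Theta_{k,j}$ be the first class containing an exact pair. By compactness, on each earlier class finitely many moments stay at a positive distance from those of $\theta_0$. Hence $\Theta_{k,j}$ is eventually selected, and every limit point of the estimators is exact.

An exact pair has non-constant $f$, since the true two-point moment tends to $\gamma_{k_0}(D)\ne\gamma_{k_0}(D)^2$ on the diagonal. By continuity of the moments and Theorem 2.1, its reduction is equivalent to $\theta_0$. Reduction and orthogonal conjugation preserve (4). Therefore $k_0\le\max(k,1)$ and $\theta_0\in\Theta_{k_0,j}$.

If $H_0$ holds, then $\theta_0$ or its reflection lies in $\Theta_{0,j}$, and minimality gives $k=0$. If $H_0$ fails, then $k\neq0$, and minimality gives $k=k_0$. This proves (i) and (iii).

Every limit point now has dimension $k_0$, so it is reduced and equivalent to $\theta_0$. This gives (ii) with weak-$*$ convergence of $\widehat f_n\circ O_n$. Convergence in $L^1$ follows from the identity $|f-\mathbf 1_D|=(f-\mathbf 1_D)(1-2\cdot\mathbf 1_D)$, valid for $0\le f\le1$. $\square$

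## 4 Two limits of identification

**Marginals of bounded order.** Theorem 2.1 uses arbitrarily many points, and this cannot be avoided. The next construction twists a cycle, an idea familiar from [7].

**Proposition 4.1.** *For every $n\ge2$, there are smooth functions $F_\pm$ on $\mathbb R^{n+2}$ with the following property. If $\mathbf G$ has i.i.d. components with covariance $r(x)=e^{-|x|^2}$, then the fields $X_\pm=F_\pm(\mathbf G)$ have the same $n$-dimensional distributions, while $E_{X_+}(0)$ and $E_{X_-}(0)$ have different laws.*

*Proof.* Remove $n$ points from $\mathbb R$. For $1\le c\le n+1$, let $\chi_c$ be smooth, positive on the $c$-th remaining interval and zero elsewhere. With $y_{n+2}:=y_1$, put
$$F_\pm(y_0,\dots,y_{n+1})=\pm\chi_1(y_0)y_1y_2+\sum_{c=2}^{n+1}\chi_c(y_0)y_cy_{c+1}.$$
Each term corresponds to an edge of a cycle of length $n+1$.

Fix some points and condition on $G_0$. If the values of $G_0$ at these points miss one interval, then the active edges form a forest. Changing the signs of suitable $G_c$ then turns $X_-$ into $X_+$ at these points. This always happens with $n$ points.

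With $n+1$ distinct points, all the intervals are visited with positive probability. On that event, the conditional mean of $\prod_i\operatorname{sign}X_\pm(x_i)$ is $\pm$ a product of positive factors $\frac2\pi\arcsin r(x_i-x_j)$. So the two unconditional means differ. $\square$

The usual digital versions of area, perimeter and Euler characteristic are sums of functions of $2\times2$ blocks of pixels. For $X_+$ and $X_-$, all their joint moments of order at most $n/4$ therefore agree, at all levels.

**Decay at infinity.** An atom of $N$ at $0$ cannot be allowed in $(\mathcal S)$. Let $G_1,G_2$ be i.i.d. fields, and let $G_3$ be an independent standard Gaussian variable, constant in space. Then $G_1\cos G_3+G_2\sin G_3$ has the law of $G_1$, although the corresponding sets $D$ are not half-spaces.

## 5 Conclusions and discussion

Within the class $(\mathcal S)$, thresholding loses no information on the hidden model apart from unused components, the choice of orthogonal coordinates, and the values of $F$ beyond the set $\{F\ge u\}$. One level is enough, and it need not be known. By Corollary 2.6, even three-dimensional characteristics such as connectivity are determined in law by planar sections.

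We have not treated compactly supported or oscillating true covariances, nor the shot noise fields of [6]. The estimator of Section 3 comes with no rate and is not designed for computation, and the consistency of the test is pointwise in the model. It would be useful to know how many points suffice when $k$ is bounded and $D$ is, for instance, convex.

## A Technical proofs

### A.1 Proof of Proposition 2.3

Call a finite set $V\subset\mathbb N^2$ *rectangle-free* if it does not contain the four corners of an axis-parallel rectangle. Two points of $V$ are *aligned* if they share a row or a column. Let $\Gamma(V)$ be the graph joining the points that are consecutive in a row or in a column.

**Lemma A.1.** *Every sparse graph is isomorphic to $\Gamma(V)$ for some rectangle-free $V$.*

*Proof.* Only the order of the rows and columns matters, so we may insert new ones anywhere.

For each vertex of the underlying multigraph, take a point $P$ in a new row and a new column, and give it one port for each incident edge. The first two ports lie in the row of $P$, one on each side, in new columns. For a third port, go along the column of $P$ to a point in a new row, and then along that row to a port in a new column.

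For each edge, take a new row and put a point on it in the column of each of the two ports of that edge. The edge is now represented by a path with at most six inner vertices. Insert the missing vertices between these two points, in new columns.

Each column contains at most two points. Since there are no loops, no two columns meet the same two rows. $\square$

Fix such a set $V$, with $n$ points labelled $1,\dots,n$.

**Step 1: a Laplace representation.** For $\mathbf s=(s_{ij})_{i<j}$, let
$$\Delta(\mathbf s)=\Phi_f\big((K(s_{ij}))\big)-\Phi_{\tilde f}\big((\tilde K(s_{ij}))\big).$$
The Taylor series of $\Phi_f$ and $\Phi_{\tilde f}$ converge absolutely on a polydisc around $0$. Each entry of $K(s_0+\cdot)$ is the Laplace transform of a measure of total variation at most $\operatorname{tr}K(s_0)$, and this bound tends to $0$ as $s_0\to\infty$. The same holds for $\tilde K$.

For $s_0$ large, we may therefore substitute these measures into the Taylor series, with convolution as the product. We obtain a finite signed measure $\mu$ on $[0,\infty)^{\binom n2}$ such that
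$$\Delta(\mathbf s)=\int\exp\Big(-\sum_{i<j}v_{ij}(s_{ij}-s_0)\Big)\,\mu(dv),\qquad\operatorname{Re}s_{ij}>s_0.\tag{6}$$
Letting $s_{ij}\to+\infty$ replaces the corresponding blocks by $0$, and restricts the integral to $\{v_{ij}=0\}$.

**Step 2: complex configurations.** Write $z_{ij}=z_i-z_j$, and likewise for other families indexed by $V$. Let
$$\Omega=\{(z,w)\in\mathbb C^n\times\mathbb C^n:\operatorname{Re}(z_{ij}w_{ij})>s_0\text{ for all }i<j\}.$$
This open set projects onto the connected set of those $z$ with distinct coordinates. Each fibre is convex and contains $c\bar z$ for large $c$. Hence $\Omega$ is connected.

When $w=\bar z$, the numbers $z_{ij}w_{ij}$ are the squared distances of a planar configuration, so $\Delta$ vanishes there by (1). A holomorphic function that vanishes on an open piece of $\{w=\bar z\}$ vanishes near that piece. Thus
$$\Delta\big((z_{ij}w_{ij})\big)=0\quad\text{on }\Omega.\tag{7}$$

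**Step 3: removing the non-aligned pairs.** Give the columns strictly increasing real values $p$, and the rows strictly increasing real values $q$. Write $p_i$ and $q_i$ for the values of the column and the row of point $i$. For $\alpha,\beta\in\mathbb R^n$, put
$$\sigma_{ij}=p_{ij}\alpha_{ij}+q_{ij}\beta_{ij}.$$
Let $\mathcal W_0$ be the set of $(p,q,\alpha,\beta)$ with $\sigma_{ij}>s_0$ for all pairs. Let $\mathcal W\supset\mathcal W_0$ be defined by the same condition for aligned pairs only. Both sets are open, and their fibres over $(p,q)$ are convex. These fibres are non-empty, as one sees by taking $\alpha_i=cp_i$ and $\beta_i=cq_i$ with $c$ large. In particular, $\mathcal W$ is connected.

For a point of $\mathcal W_0$ and $\tau>0$, take
$$z_i=p_i-\sqrt{-1}\,\beta_i/\tau,\qquad w_i=\alpha_i+\sqrt{-1}\,\tau q_i .$$
Then
$$z_{ij}w_{ij}=\sigma_{ij}+\sqrt{-1}\,\big(\tau p_{ij}q_{ij}-\alpha_{ij}\beta_{ij}/\tau\big),$$
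so (7) applies for every $\tau$. Average (6) over $\tau\in[R,2R]$ and let $R\to\infty$. By dominated convergence,
$$\int\mathbf 1_{\{Q_v(p,q)=0\}}\exp\Big(-\sum_{i<j} v_{ij}(\sigma_{ij}-s_0)\Big)\mu(dv)=0,\qquad Q_v(p,q)=\sum_{i<j}v_{ij}p_{ij}q_{ij}.\tag{8}$$

If $v$ is supported by the aligned pairs, then $Q_v\equiv0$. Suppose instead that $v_{ij}>0$ for a non-aligned pair. One of the two other corners of the rectangle spanned by $i$ and $j$ is not in $V$. Consider the monomial which is the product of the column variable and the row variable of that corner. Its coefficient is nonpositive in every $p_{i'j'}q_{i'j'}$, and it is $-1$ in $p_{ij}q_{ij}$. Since $v\ge0$, the polynomial $Q_v$ is not zero.

By Fubini's theorem, for almost every $(p,q)$ the indicator in (8) is therefore $|\mu|$-a.e. equal to the indicator that $v$ is supported by the aligned pairs. Let $\Delta_0$ denote $\Delta$ with $s_{ij}=+\infty$ for all non-aligned pairs. We have shown that $\Delta_0(\sigma)=0$ almost everywhere on $\mathcal W_0$. By analyticity, this holds on all of $\mathcal W$.

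**Step 4: removing the non-consecutive pairs.** Fix numbers $s_e>s_0$ for the edges of $\Gamma(V)$. Give the $c$-th column and the $c$-th row the value $\lambda^c$, with $\lambda>1$. Choose $\alpha$ along each row, and $\beta$ along each column, so that $\sigma_e=s_e$ on every edge.

Let $i,j$ be aligned and not consecutive. Let $\delta_e>0$ be the gaps in $p$, or in $q$, across the edges between them. Then
$$\sigma_{ij}=\Big(\sum_e\delta_e\Big)\Big(\sum_e s_e/\delta_e\Big)>\lambda s_0,$$
because the second gap is at least $\lambda-1$ times the first. So these parameters lie in $\mathcal W$. Letting $\lambda\to\infty$ in $\Delta_0(\sigma)=0$ gives $Z_{\Gamma(V)}(\mathbf s)=\tilde Z_{\Gamma(V)}(\mathbf s)$. Lemma A.1 completes the proof. $\square$

### A.2 Proof of Proposition 2.4

Fix $s_1>s_*$ such that $\|K(s_1)\|\le1/4$ and $\|\tilde K(s_1)\|\le1/4$. For a sparse graph with all $s_e\ge s_1$, we have $\|\Sigma_B-I\|\le3/4$. By analyticity, (2) thus holds for all $s_e\ge s_1$. Put
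$$A=K(s_1)^{1/2},\qquad C(s)=A^{-1}K(s)A^{-1},\qquad g=f_\gamma\circ A .$$
Then $0<C(s)\le C(s_1)=I$ for $s\ge s_1$, and $|g(\zeta)|\le e^{|\zeta|^2/8}$.

**Step 1: graph moments as contractions.** Let $\mathcal F$ be the real Fock space. It consists of the entire functions on $\mathbb C^k$ with real coefficients and finite norm for the scalar product
$$\langle\varphi,\psi\rangle=\sum_{\alpha}\frac{\partial^\alpha\varphi(0)\,\partial^\alpha\psi(0)}{\alpha!}=\mathbb E[\varphi(Z_0)\psi(\bar Z_0)],$$
where $Z_0$ has density $\pi^{-k}e^{-|\zeta|^2}$. For real $\xi$, the function $e_\xi(\zeta)=e^{\xi\cdot\zeta}$ satisfies $\langle\varphi,e_\xi\rangle=\varphi(\xi)$.

The operators $E_s\psi=\psi\circ C(s)$ are symmetric, have norm at most $1$, and satisfy $E_{s_1}=I$. With $Z=C(s)^{1/2}Z_0$,
$$\langle\varphi,E_s\psi\rangle=\sum_{m\ge0}\frac{\langle\nabla^m\varphi(0),C(s)^{\otimes m}\nabla^m\psi(0)\rangle}{m!}=\mathbb E[\varphi(Z)\psi(\bar Z)].\tag{9}$$
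By the bound on $g$, the functions
$$t_d(\zeta_1,\dots,\zeta_d)=g(\zeta_1+\dots+\zeta_d),\qquad d=1,2,3,$$
are symmetric elements of the Hilbert tensor products $\mathcal F^{\otimes d}$.

We claim that $Z_\Gamma(\mathbf s)$ is the complete contraction obtained by placing $t_d$ at each vertex of degree $d$ and $E_{s_e}$ on each edge $e$. By the Cauchy–Schwarz inequality, such a contraction along a loopless graph converges absolutely and is bounded by the product of the norms of the tensors. It may therefore be computed in any order and in any orthonormal bases.

To prove the claim, note that $\theta\mapsto\Phi_f(\theta B)$ is holomorphic for $|\theta|<4/3$. The heat equation for the Gaussian density (Price's theorem [16]) gives its $m$-th Taylor coefficient as
$$\frac1{m!}\Big(\sum_{e=\{i,j\}}\nabla_i^\top C(s_e)\nabla_j\Big)^m\prod_ig(\xi_i)\Big|_{\xi=0}.$$
By the multinomial formula and (9), this is the part of the contraction in which the polynomial degrees on the edges add up to $m$. Summing over $m$ proves the claim.

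Let $H$ be the Hilbert–Schmidt operator with kernel $t_2$. For $\ell\in\mathcal F$, let $H_\ell$ be the operator whose kernel is $t_3$ contracted with $\ell$. Write $\pi_a$ for the $a$-th coordinate function. The definitions give
$$H\pi^\alpha=\partial^\alpha g,\qquad H_{\pi_a}=\partial_aH,\qquad H_\ell e_\xi=(H\ell)(\xi+\cdot),\qquad (H\ell)(0)=\langle g,\ell\rangle.\tag{10}$$
Since $|g(\zeta+\zeta')|\le e^{(|\zeta|^2+|\zeta'|^2)/4}$, we also have
$$|(H\ell)(\zeta)|\le\mathrm{const}\cdot\|\ell\|\,e^{|\zeta|^2/4}.\tag{11}$$
Let $U=(\ker H)^\perp$. By (10), $g\in U$, and $H\ell=0$ implies $H_\ell=0$. Hence $t_d\in U^{\otimes d}$ for $d=1,2,3$.

**Step 2: an isometry between the two models.** We show that there is a surjective isometry $W:U\to\tilde U$ such that
$$W^{\otimes d}t_d=\tilde t_d\quad(d\le3),\qquad\langle W\varphi,\tilde E_sW\psi\rangle=\langle\varphi,E_s\psi\rangle\quad(\varphi,\psi\in U,\ s\ge s_1).\tag{12}$$
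We use the following consequence of the first fundamental theorem of invariant theory [19]; see also [20, Theorem 1.1]. *If two finite families of real tensors, on Euclidean spaces of the same finite dimension, have the same complete contractions, then one isometry maps the first family to the second.*

Call a *diagram* a finite multigraph, with loops allowed, in which each vertex is labelled by $t_1$, $t_2$, $t_3$ or some $E_s$, according to its degree. Place $H^{2m_e}$ on each edge $e$, with $m_e\ge10$, and contract.

The result is a graph moment. Each $H^{2m_e}$ becomes a path with $2m_e$ vertices, each label $E_s$ becomes an edge of length $s$, and all other edges have length $s_1$. The graph is sparse: on each path, mark two vertices with at least six others before, between and after them. The contraction is therefore the same for both models.

Let $\Pi_\kappa$ be the spectral projector of $H^2$ for an eigenvalue $\kappa>0$. Let $c(\boldsymbol\kappa)$ be the contraction of the diagram with $\Pi_{\kappa_e}$ on each edge $e$. The common value above is
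$$\sum_{\boldsymbol\kappa}c(\boldsymbol\kappa)\prod_e\kappa_e^{m_e}.$$
We have $|c(\boldsymbol\kappa)|\le\mathrm{const}\cdot\prod_e\operatorname{rank}\Pi_{\kappa_e}$ and $\sum_\kappa\kappa\operatorname{rank}\Pi_\kappa<\infty$. So $\sum c(\boldsymbol\kappa)\prod_e\kappa_e^{10}\,\delta_{\boldsymbol\kappa}$ is a finite signed measure with compact support, and it is determined by its moments. It follows that $c=\tilde c$, with the convention $\Pi_\kappa=0$ when $\kappa$ is not an eigenvalue.

Let $U_j$ be the sum of the eigenspaces of $H^2$ with $\kappa\ge1/j$. The restrictions of the tensors to $U_j$ and to $\tilde U_j$ have the same complete contractions. The diagram consisting of $E_{s_1}$ with a loop shows that $\dim U_j=\dim\tilde U_j$. We thus obtain an isometry $W_j:U_j\to\tilde U_j$ that matches the restrictions of $t_1,t_2,t_3$, and of $E_s$ for the first $j$ values of $s$ in a fixed dense sequence.

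Since $W_j$ intertwines $H$ and $\tilde H$, it maps $U_i$ onto $\tilde U_i$ for $i\le j$. These spaces have finite dimension, so a diagonal subsequence converges on each of them. The limit satisfies (12), by continuity in $s$. A similar use of compactness on eigenspaces appears in [4].

Extend $W$ by $0$ on $\ker H$. Then
$$\tilde g=Wg,\qquad\tilde H=WHW^*,\qquad\tilde H_\ell=WH_{W^*\ell}W^*\quad(\ell\in\tilde{\mathcal F}).\tag{13}$$

**Step 3: recovering the first chaos.** For $1\le a\le\tilde k$, put $\ell_a=W^*\tilde\pi_a$ and $h_a=H\ell_a$. Then $Wh_a=\partial_a\tilde g$. Since $f$ and $\tilde f$ are reduced, both families $(\partial_ag)_{a\le k}$ and $(h_a)_{a\le\tilde k}$ are linearly independent.

If $\varphi$, $\psi$ and their first derivatives lie in $\mathcal F$, the series in (9) can be differentiated term by term. For $s>s_1$, this gives
$$\frac d{ds}\langle\varphi,E_s\psi\rangle=\sum_{a,b}C'_{ab}(s)\langle\partial_a\varphi,E_s\partial_b\psi\rangle .$$
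Apply this to both sides of the identity
$$\langle He_\xi,E_sHe_\eta\rangle=\langle\tilde HWe_\xi,\tilde E_s\tilde HWe_\eta\rangle.$$
Using (10), (12) and (13), we get
$$\sum_{a,b}C'_{ab}(s)\langle H_{\pi_a}e_\xi,E_sH_{\pi_b}e_\eta\rangle=\sum_{a,b}\tilde C'_{ab}(s)\langle H_{\ell_a}e_\xi,E_sH_{\ell_b}e_\eta\rangle .$$
By (9) and (10), this says that
$$\mathbb E\,\Psi(\xi+Z,\eta+\bar Z)=0,\qquad\Psi=\sum_{a,b}C'_{ab}(s)\,\partial_ag\otimes\partial_bg-\sum_{a,b}\tilde C'_{ab}(s)\,h_a\otimes h_b .$$
The identity holds for real $\xi,\eta$, and extends to complex ones by holomorphy.

Let $Z'$ be an independent copy of $Z$. Replace $(\xi,\eta)$ by $(\xi+Z',\eta-\bar Z')$ and take expectations:
$$\mathbb E\,\Psi\big(\xi+(Z+Z'),\ \eta+\overline{Z-Z'}\big)=0 .$$
The vectors $Z+Z'$ and $Z-Z'$ are independent, with covariance at most $2I$, so (11) ensures integrability. Their laws are invariant under multiplication by complex numbers of modulus one. By the mean value property, the expectation equals $\Psi(\xi,\eta)$. Hence $\Psi=0$.

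Integrating from $s$ to infinity gives
$$\sum_{a,b}C_{ab}(s)\,\partial_ag\otimes\partial_bg=\sum_{a,b}\tilde C_{ab}(s)\,h_a\otimes h_b,\qquad s\ge s_1.\tag{14}$$
At $s=s_1$, the two sides are operators whose ranges are the spans of the $\partial_ag$ and of the $h_a$. Therefore $k=\tilde k$ and $h_a=\sum_bL_{ba}\partial_bg$ for an invertible matrix $L$. Then (14) gives $C(s)=L\tilde C(s)L^\top$.

**Step 4: recovering the function.** The vector $\ell_a-\sum_bL_{ba}\pi_b$ lies in $\ker H$, so $H_{\ell_a}=\sum_bL_{ba}H_{\pi_b}$. Write $\mathcal D_a=\sum_bL_{ba}\partial_b$. For $\varphi=H\ell$, relations (10) and (13) give
$$\partial_aW\varphi=\tilde H_{\tilde\pi_a}W\ell=WH_{\ell_a}\ell=W\mathcal D_a\varphi,\qquad(W\varphi)(0)=\langle\tilde g,W\ell\rangle=\varphi(0).$$
All derivatives of $g$ lie in the range of $H$. By induction, $\partial^\alpha\tilde g=W\mathcal D^\alpha g$, and so $\partial^\alpha\tilde g(0)=\mathcal D^\alpha g(0)$ for all $\alpha$. This means that $\tilde g=g\circ L$.

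With $M=AL\tilde A^{-1}$, we obtain $\tilde f_\gamma=f_\gamma\circ M$ and $K=M\tilde KM^\top$ on $[s_1,\infty)$. The last identity extends to $(s_*,\infty)$ by analyticity. $\square$

### A.3 Proof of Theorem 2.5

**A common parameter.** By Mehler's formula, the covariance of $f(\mathbf G)$ is $P(r(x))$, where $P(t)=\sum_{m\ge1}a_mt^m$ with $a_m\ge0$ and $0<P(1)<\infty$. By assumption and continuity,
$$\tilde P(\tilde r(x))=P(r(x))>0,\qquad x\in\mathbb R^2 .\tag{15}$$
So $\tilde r$ never vanishes, and it is positive by continuity. Both $P$ and $\tilde P$ are strictly increasing on $[0,1]$.

Let $q$ and $\tilde q$ be their orders of vanishing at $0$, and put $\theta(t)=P(\rho(t))^{1/(q\tilde q)}$. The functions $P^{1/q}$ and $\tilde P^{1/\tilde q}$ extend analytically to a neighbourhood of $0$, with positive derivative there. Inverting them, we find functions $b$ and $\tilde b$ such that
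$$r(x)=b(\theta(|x|)),\qquad\tilde r(x)=\tilde b(\theta(|x|))$$
for large $|x|$. These functions are analytic at $0$, vanish there, and increase to the right of $0$.

By (3), $\theta(t)\to0$, and $\Lambda=\log\theta$ satisfies
$$|\Lambda(td)-\Lambda(td')|\to\infty\quad\text{as }t\to\infty,\qquad\text{for }d\ne d'\text{ in }(0,\infty).\tag{16}$$

**Freeing the correlations.** Fix $n$ and consider the convergent power series
$$\Delta\big((\theta_{ij})\big)=\Phi_f\big((b(\theta_{ij})I_k)\big)-\Phi_{\tilde f}\big((\tilde b(\theta_{ij})I_{\tilde k})\big).$$
For distinct points $x_i$ and large $t$, it vanishes at $\theta_{ij}=\theta(t|x_i-x_j|)$. We claim that $\Delta\equiv0$.

Let $x_1,\dots,x_n$ be i.i.d. standard Gaussian points of $\mathbb R^2$. We first show that, for every non-zero integer vector $\nu$,
$$\Xi_t=\sum_{i<j}\nu_{ij}\Lambda(t|x_i-x_j|)\quad\text{satisfies}\quad|\Xi_t|\to\infty\ \text{ in probability.}\tag{17}$$
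Assume, say, that $\nu_{12}\ne0$, and take independent copies $x_1',x_2'$ of $x_1,x_2$. By Jensen's inequality applied twice, $\mathbb P(|\Xi_t|\le R)^4$ is at most the probability that the bound holds for all four choices of the first two points. In the alternating sum over these choices, every term except the one with index $12$ cancels. Hence
$$\mathbb P(|\Xi_t|\le R)^4\le\mathbb P\Big(\Big|\sum_{l=1}^4(-1)^l\Lambda(td_l)\Big|\le4R\Big),$$
where $d_1,\dots,d_4$ are the side lengths of the quadrilateral $x_1x_2x_1'x_2'$.

The map from the four points to the side lengths is a submersion almost everywhere, so $(d_1,\dots,d_4)$ has a density. By absolute continuity, it is enough to prove that the right side tends to $0$ when the $d_l$ are i.i.d. exponential variables. In that case, resampling $d_1$ bounds its square by $\mathbb P(|\Lambda(td_1)-\Lambda(td_1')|\le8R)$, which tends to $0$ by (16). This proves (17).

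Suppose now that $\Delta\not\equiv0$. By Dickson's lemma, the set $S$ of its minimal exponents for the coordinatewise order is finite. Thus
$$\Delta(\boldsymbol\theta)=\sum_{\mathbf m\in S}\boldsymbol\theta^{\mathbf m}(c_{\mathbf m}+o(1))\quad\text{as }\boldsymbol\theta\to0,\qquad c_{\mathbf m}\ne0 .$$
By (17), there are a configuration and a sequence $t\to\infty$ along which the logarithm of the ratio of any two of these monomials diverges in absolute value. For large $t$ in this sequence, one term dominates the sum, which then cannot vanish. This contradiction proves the claim.

**Conclusion.** Setting $\theta_{ij}=0$ on the non-edges gives (2) for
$$K(s)=b(e^{-s})I_k,\qquad\tilde K(s)=\tilde b(e^{-s})I_{\tilde k}.$$
Proposition 2.4 yields $k=\tilde k$ and $\tilde f_\gamma=f_\gamma\circ M$, with $MM^\top=cI_k$ and $b=c\tilde b$ for some $c>0$.

By (15), $\tilde P(t)=P(ct)$ for small $t>0$, so $\tilde a_m=c^ma_m$ for all $m$. Since $\tilde P(1)=P(1)$, we must have $c=1$. Thus $M$ is orthogonal and $\tilde f=f\circ M$ a.e. Finally, $\tilde P=P$, and (15) gives $\tilde r=r$. $\square$
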